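\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\el}{\mathcal{E}}
\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\wone}{\mathrm{W}[1]}
\newcommand{\ftwo}{\mathbb{F}_2}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\ord}{\mathrm{ord}}

\title{May's Conditions, Homogeneity, and Continuity Make Constructive
Control by Adding Candidates W[1]-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
In electoral control, the chair of an election tries to change its outcome
by changing its structure. Hemaspaandra, Hemaspaandra, and
Rothe~\cite{hybrid} showed that an election system can be engineered so that
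all the standard control problems are hard. We ask the reverse question:
Can hardness be avoided?

Consider any election system over preference orders that always has a
winner, treats voters alike, ignores candidates' names, and is positively
responsive, homogeneous, and continuous. We prove that it is $\wone$-hard,
under nonuniform reductions, to decide whether adding a limited number of
candidates can make a given candidate the unique winner. So under the
Exponential Time Hypothesis, no such system is vulnerable to this type of
control. Nothing is assumed about how the system determines its winners.
For destructive control by adding candidates we prove the same conclusion
with positive responsiveness replaced by two conditions on first-place votes
that plurality, two-round, and instant-runoff elections satisfy.
\end{abstract}

\section{Introduction}
\label{s:intro}

Elections turn the preferences of many voters, human or electronic, into one
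decision. That decision depends on who is on the ballot, and so whoever
draws up the ballot has power over it. Bartholdi, Tovey, and
Trick~\cite{btt} proposed studying how hard it is, computationally, for an
election's chair to use this and similar powers. Their first example of such
\emph{control} was adding spoiler candidates so as to make a favorite win.

The resulting literature has mostly proceeded one election system at a time.
Control by adding candidates is known to be $\np$-hard for
plurality~\cite{btt,anyone}, Borda~\cite{efs}, $k$-approval and
$k$-veto~\cite{lin}, Copeland~\cite{llull}, maximin~\cite{multimode}, and
Bucklin~\cite{bucklin} elections, among others. Each proof is built around
the way its system counts votes.

Hemaspaandra, Hemaspaandra, and Rothe~\cite{hybrid} raised a question about
all systems at once. They asked whether some analog of Arrow's Theorem
prevents a system with an easy winner problem from being hard to control in
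every standard way. Their answer was no: A hybrid that switches among
several systems according to the candidates' names has every resistance that
any of its candidate-anonymous constituents has.

This paper shows that there is an impossibility theorem on the other side. A
designer might well want control problems to be \emph{easy}, since an
algorithm for the chair also tells an auditor whether spoilers could have
changed the result. Classical axioms rule this out. Our main result,
Theorem~\ref{t:main}, implies the following.
\begin{quote}
Assume the Exponential Time Hypothesis. If an election system always has a
winner, treats voters alike, ignores candidates' names, and is positively
responsive, homogeneous, and continuous, then no polynomial-time algorithm
decides whether adding a limited number of candidates can make a given
candidate its unique winner.
\end{quote}
The first four conditions are the many-candidate forms of those by which
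May~\cite{may} characterized majority rule. The last two say that the
outcome depends only on the proportions of the votes, and that a
sufficiently small change in these proportions creates no new winner. The
system need not use scores, its behavior on $m$ candidates need not be
related to its behavior on $m+1$, and it need not even be computable.

The difficulty is that the axioms say little about the elections that a
reduction can afford to write down. They force a candidate to lose if it is
a weakened copy of a perfectly symmetric rival. But a symmetry of an election
is determined by the image of a single vote, so making $q$ rivals
interchangeable takes at least $q!$ voters. With polynomially many voters,
we can make the rivals look interchangeable only on small subelections, and
an arbitrary system may notice the difference.

We show that noticing the difference is itself a source of hardness. Call a
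system \emph{local} if, roughly, a candidate who has no chance of winning
cannot be made to win by a change that no small subelection can detect.
Theorem~\ref{t:nonlocal} proves, without using responsiveness, that control
is $\wone$-hard for every system that satisfies the other axioms and is not
local. For local systems, symmetry on small subelections is enough, and
responsiveness then gives $\np$-hardness (Theorem~\ref{t:local}). The
destructive version of Theorem~\ref{t:nonlocal} also applies to runoff
systems, which are not responsive (Theorem~\ref{t:runoff}).

The closest earlier results are those that treat a whole class of systems.
Hemaspaandra, Hemaspaandra, and Schnoor~\cite{hhs} classify control by adding
voters for pure scoring rules. Faliszewski, Hemaspaandra, and
Hemaspaandra~\cite{weighted} prove weighted voter control hard for all
weak-Condorcet-consistent systems, and Yang~\cite{yang} derives hardness of
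voter control for approval-based multiwinner rules from neutrality and an
efficiency axiom. In those results the hypotheses directly determine the
relevant outcome of the constructed elections, whereas our reductions must
adapt to the system. Chavrimootoo et al.~\cite{axiomatic} use axioms to
separate control types from one another. Parameterized hardness of candidate
control for specific systems appears in~\cite{liu,fewvoters}. The strategy
of building a reduction around an extremal example of an unknown property
goes back to Lewis and Yannakakis~\cite{ly}. We credit our other tools where
we use them.

Section~\ref{s:prelims} defines the axioms, the control problems, and
locality, and discusses the scope of the results. Section~\ref{s:results}
proves the hardness theorems and shows some ways in which they cannot be
extended. Appendix~\ref{a:defer} proves three auxiliary lemmas.

\section{Elections, Axioms, Control, and Locality: Definitions and
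Discussion}
\label{s:prelims}

\subsection{Elections}

An election $(C,V)$ has a nonempty finite set $C$ of candidates and a
nonempty finite list $V$ of votes, each a strict linear order of~$C$. Votes
are unweighted and are input one by one. An election system $\el$ maps each
election to a set of \emph{winners} $\el(C,V)\subseteq C$.

A \emph{measure} over $C$ assigns a rational number, possibly negative, to
each order of~$C$. Inequalities between measures are meant entry by entry. A
\emph{profile} is a nonnegative measure of total mass one. The profile of an
election gives the fraction of the voters casting each order. For a measure
$w$ and a set $T\subseteq C$, the measure $w|_T$ over $T$ is obtained by
deleting the other candidates from every order. We write $[\varphi]$ for $1$
if $\varphi$ is true and $0$ if it is false.

\subsection{The Axioms}

\begin{definition}
\label{d:regular}
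An election system $\el$ is \emph{regular} if it has the following four
properties.
\begin{enumerate}
\item It is \emph{voiced}: Every election has a winner.
\item It is \emph{candidate-anonymous}: Any one-to-one renaming of the
candidates renames the winners in the same way.
\item It is \emph{anonymous and homogeneous}: The winners depend only on the
election's profile~$P$. We write $\el(P)$ for them.
\item It is \emph{continuous}: For every profile $P$ there is an
$\varepsilon>0$ such that $\el(P')\subseteq\el(P)$ for every profile
$P'\geq(1-\varepsilon)P$ over the same candidates.
\end{enumerate}
\end{definition}

The first two terms follow~\cite{hybrid}. Continuity is equivalent to asking
that the profiles in which a given candidate wins form a closed subset of
the profiles. It is a topological form of the overwhelming-majority
conditions of Smith~\cite{smith} and Young~\cite{young}. No lower bound on
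$\varepsilon$ is assumed. Note that in a regular system a unique winner of
$P$ is also the unique winner of each such~$P'$.

A system is \emph{positively responsive} if a winner who is moved up in one
or more votes, with the order of the other candidates unchanged, becomes the
unique winner. We need only a weaker condition.

\begin{definition}
\label{d:responsive}
A system is \emph{responsive} if a winner who is moved up in some votes,
with the order of the other candidates unchanged, becomes the unique winner
whenever the change gives it more first places and fewer last places.
\end{definition}

A scoring rule is regular and responsive if, for each $m\geq2$, its vector
$\alpha_1\geq\cdots\geq\alpha_m$ has $\alpha_1>\alpha_2$ or
$\alpha_{m-1}>\alpha_m$. This includes plurality, veto, and Borda. So is the
system that elects the candidates $c$ maximizing
$\sum_{x\neq c}\phi(n_{cx})$, where $n_{cx}$ is the fraction of voters
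preferring $c$ to $x$ and $\phi$ is any continuous, strictly increasing
function.

\subsection{Control, Vulnerability, and Hardness}

We study the limited version of adding candidates~\cite{llull}, in the
unique-winner model of~\cite{btt,anyone,hybrid}.

\subsubsection*{Control by Adding Candidates}
\begin{description}
\item[Given:] Disjoint sets $R$ of qualified candidates and $D$ of spoilers,
votes over $R\cup D$, a distinguished candidate in~$R$, and a limit~$\ell$.
\item[Question (constructive):] Is there a set $D'\subseteq D$ with
$\|D'\|\leq\ell$ such that the distinguished candidate is the unique winner
of the election restricted to $R\cup D'$?
\item[Question (destructive):] Is there such a set for which the
distinguished candidate is not the unique winner?
\end{description}

A system is \emph{susceptible} to a type of control if the chair can
sometimes reach the goal in an election where it did not already hold, and
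is \emph{immune} otherwise. A susceptible system is \emph{vulnerable} if the
control problem is in $\p$ and \emph{resistant} if it is $\np$-hard. We also
use the nonuniform version of parameterized hardness (see~\cite{df}).

\begin{definition}
\label{d:hard}
A control problem is \emph{$\wone$-hard} if there is a constant $d$ such
that, for each fixed $\kappa$, the problem of deciding whether a graph has a
clique of size $\kappa$ many-one reduces to it in time $O(N^d)$, with a
limit $\ell$ that depends only on~$\kappa$. Here $N$ is the input length.
\end{definition}

The Exponential Time Hypothesis (ETH) implies that for some $\delta>0$ no
algorithm decides 3-colorability of $n$-vertex graphs in time
$O(2^{\delta n})$~\cite{ipz}. That problem reduces to finding a
$\kappa$-clique among at most $\kappa3^{\lceil n/\kappa\rceil}$ vertices
(see~\cite[Chapter~14]{cygan}). Taking $\kappa$ large shows that under ETH
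no problem that is $\wone$-hard in the above sense is in~$\p$.

\subsection{Locality}

Let $R\subseteq C$ and $X=C-R$. Two profiles $P$ and $Q$ over $C$ are
\emph{$k$-equivalent over $R$} if $P|_{R\cup T}=Q|_{R\cup T}$ for every
$T\subseteq X$ with $\|T\|\leq k$.

For $s\colon X\to\{0,1,2,\ldots\}$, let $|s|=\sum_x s(x)$ and
$Y(s)=\{(x,i)\mid x\in X,\ 1\leq i\leq s(x)\}$. We call $(x,i)$ a
\emph{clone} of~$x$. For a measure $w$ over $C$, let $w^s$ be the measure
over $R\cup Y(s)$ obtained by replacing each $x\in X$, in every order, by
the block $(x,1)>\cdots>(x,s(x))$. In particular, $x$ is deleted if
$s(x)=0$. When $s\equiv1$ we identify $w^s$ with~$w$.

\begin{definition}
\label{d:local}
A regular system is \emph{constructively $k$-local} if the first implication
below holds for all profiles $P$ and $Q$ that are $k$-equivalent over a set
$R$ and all $b\in R$. It is \emph{destructively $k$-local} if the second
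does.
\begin{enumerate}
\item If $b$ is not a winner of $Q^s$ for any $s$, then $b$ is not the
unique winner of~$P$.
\item If $b$ is the unique winner of $Q^s$ for every $s$, then $b$ is a
winner of~$P$.
\end{enumerate}
In each case, \emph{local} means $k$-local for some $k\geq1$.
\end{definition}

For example, a regular system that depends only on pairwise comparisons is
$2$-local in both senses.

\subsection{Discussion of Some Possible Objections}

One might object that $\wone$-hardness is not resistance. That is so. We
obtain $\np$-hardness only for local systems. A nonlocal system may reveal
its nonlocality only in enormous elections. Our reduction has one such
election built into it for each clique size, which is why it is nonuniform.
Under ETH, this is enough to exclude vulnerability.

One might also object that the axioms exclude some familiar systems. Maximin,
Copeland, and instant-runoff elections are not responsive, and breaking ties
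by a second criterion usually destroys continuity. However,
Proposition~\ref{p:easy} shows that the main theorem becomes false, under
ETH, if responsiveness is replaced by ordinary monotonicity.

Finally, all our results concern the worst case. They do not say that these
systems are safe in typical elections. They do show that, within this class,
worst-case intractability of adding candidates cannot be a reason to prefer
one system to another.

\section{Hardness from Axioms: Nonlocal Systems, Local Systems, and Limits}
\label{s:results}

Table~\ref{tab:results} lists the results of this section.

\begin{table}[ht]
\small
\centering
\begin{tabular}{||l|l|l|c||}
\hline\hline
A regular system that is & Goal & Complexity & Result\\
\hline\hline
not constructively local & Constructive & $\wone$-hard & \ref{t:nonlocal}\\
\hline
not destructively local & Destructive & $\wone$-hard & \ref{t:nonlocal}\\
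\hline
responsive, constructively local & Constructive & $\np$-hard &
\ref{t:local}\\
\hline
responsive & Constructive & $\wone$-hard & \ref{t:main}\\
\hline
first-place-respecting & Destructive & $\wone$-hard & \ref{t:runoff}\\
\hline
monotone & Constructive & can be in $\p$ & \ref{p:easy}\\
\hline\hline
\end{tabular}
\caption{Control by adding a limited number of candidates, in the
unique-winner model. $\wone$-hardness is as in Definition~\ref{d:hard}.}
\label{tab:results}
\end{table}

\subsection{Nonlocal Systems}
\label{ss:nonlocal}

\begin{theorem}
\label{t:nonlocal}
If a regular election system is not constructively (respectively,
destructively) local, then its constructive (respectively, destructive)
control by adding candidates problem is $\wone$-hard.
\end{theorem}

The proof walks in small steps from a profile in which the chair's goal
holds to a $k$-equivalent profile in which it is out of reach. Each step is
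visible only when certain candidates, more than $k$ of them, are all
present. At some step the chair loses the ability to succeed. We then
replace $k$ of that step's candidates by many spoilers, in such a way that
the chair can undo the step only by choosing spoilers that solve a hard
problem. The main obstacle is that the chair may instead add several
spoilers that stand for the same candidate. We therefore make the walk with
families of profiles that are large enough to absorb all such choices.

We need three lemmas. The first supplies the steps. Given $C$, let
$\Gamma=\ftwo^{\|C\|}$, ordered lexicographically with $0$ lowest, and fix a
tie-breaking order of~$C$. A \emph{labeling} $g\in\Gamma^C$ gives the vote
$\ord(g)$ that sorts the candidates by decreasing label and breaks ties by
the fixed order. Extend $\ord$ linearly, so that it maps rational weightings
of the labelings to measures over~$C$. For $\xi\in\Gamma^C$, define
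\[
\chi_\xi(g)=(-1)^{\sum_{c\in C}\xi_c\cdot g_c}
\qquad\text{and}\qquad
\Lambda_\xi=\frac{1}{\|\Gamma^C\|}\sum_{g\in\Gamma^C}\chi_\xi(g)\,\ord(g).
\]
The entries of $\Lambda_\xi$ have absolute value at most one, and its total
mass is zero if $\xi\neq0$. (For a related decomposition of measures by
their restrictions, see~\cite{mra}.)

\begin{lemma}
\label{l:fourier}
If $P$ and $Q$ are $k$-equivalent over $R$, then $P-Q$ is a rational linear
combination of measures $\Lambda_\xi$, each of which has $\xi_x\neq0$ for
more than $k$ candidates $x\in X=C-R$.
\end{lemma}

\begin{proof}
Let $w=P-Q$. Representing each order by a labeling with distinct nonzero
labels gives a weighting $\nu$ with $\ord(\nu)=w$. Let $Z_x$ be the linear
operator on weightings that resets the label of $x$ to~$0$. These operators
commute, so $\nu=\sum_{T\subseteq X}\nu_T$, where
\[
\nu_T=\prod_{x\in T}(\mathrm{id}-Z_x)\prod_{x\in X-T}Z_x\,\nu
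=\sum_{J\subseteq T}(-1)^{\|T-J\|}\prod_{x\in X-J}Z_x\,\nu.
\]
The measure $\ord(\prod_{x\in X-J}Z_x\,\nu)$ is $w|_{R\cup J}$ with the
candidates of $X-J$ appended at the bottom in tie-breaking order. It is
therefore zero if $\|J\|\leq k$. Hence $w=\sum_{\|T\|>k}\ord(\nu_T)$.

If $x\in T$ and $\xi_x=0$, then $\chi_\xi$ ignores the label of $x$, and the
factor $\mathrm{id}-Z_x$ makes $\sum_g\chi_\xi(g)\nu_T(g)$ vanish. So the
Fourier expansion of $\nu_T$ uses only characters $\chi_\xi$ with
$\xi_x\neq0$ for all $x\in T$. Applying $\ord$ to these expansions proves
the lemma.
\end{proof}

We will reduce from a version of the decoding problem studied by Downey,
Fellows, Vardy, and Whittle~\cite{dfvw}.

\subsubsection*{$k$-Vector Sum}
\begin{description}
\item[Given:] Disjoint index sets $A_1,\ldots,A_k$, a vector $v_u\in\ftwo^n$
for each index $u$, and a target $t\in\ftwo^n$. For $1\leq i\leq k$, the
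$i$th coordinate of $t$ is $1$ and that of $v_u$ is $[u\in A_i]$.
\item[Question:] Is there a set of at most $k$ indices whose vectors sum
to~$t$?
\end{description}
A solution necessarily consists of one index $u_i$ from each~$A_i$.

\begin{lemma}
\label{l:vector}
For each $\kappa\geq2$, the $\kappa$-clique problem reduces to $k$-Vector
Sum, where $k=\kappa+\binom{\kappa}{2}$, in polynomial time with an exponent
independent of~$\kappa$.
\end{lemma}

A probability distribution on a finite vector space over $\ftwo$ is
\emph{positive definite} if every character has nonnegative expectation
under it. We regard $\{1,-1\}^I$ as such a space. Products and linear images
of positive definite distributions are positive definite. By Fourier
inversion, a positive definite distribution gives the zero vector at least
the probability that the uniform distribution does.

\begin{lemma}
\label{l:signs}
Fix $k$, $m$, $\varepsilon\in(0,1)$, and $\theta=2^{-\gamma}$ for an integer
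$\gamma\geq1$. From an instance of $k$-Vector Sum one can compute a nonempty
list of vectors $z$, each consisting of a sign $z_0\in\{1,-1\}$ and a sign
$z_u$ for every index $u$, such that the following hold for a uniformly
chosen member of the list.
\begin{enumerate}
\item For every solution $u_1,\ldots,u_k$, we have
$\Exp(z_0z_{u_1}\cdots z_{u_k})=\theta^k$.
\item If there is no solution, then for each set $I$ of at most $m$ indices
there is a rational positive definite distribution $\pi_I$ on $\{1,-1\}^I$
such that, for all $\zeta\in\{1,-1\}^I$ and all $\lambda\in[-1,1]$,
\[
\Exp\bigl((1+\lambda z_0)\,[z_I=\zeta]\bigr)\geq
\bigl(1-\varepsilon-|\lambda|4^m\theta^{k+1}\bigr)\pi_I(\zeta).
\]
\end{enumerate}
The running time is polynomial, with an exponent independent of $k$, $m$,
$\varepsilon$, and~$\theta$.
\end{lemma}

Lemmas~\ref{l:vector} and~\ref{l:signs} are proved in
Appendix~\ref{a:defer}. What matters in the latter is that a solution has an
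effect of size $\theta^k$, while the error in the absence of solutions is of
order $\theta^{k+1}$.

\begin{proof}[Proof of Theorem~\ref{t:nonlocal}]
Fix $k$. By Lemma~\ref{l:vector}, it suffices to reduce $k$-Vector Sum to
the control problem, with an exponent independent of $k$ and a limit
depending only on~$k$. Let profiles $P$ and $Q$ over $C$, a set $R$, and a
candidate $b\in R$ witness the failure of $k$-locality. Let $X=C-R$ and
$m=\|X\|$. Everything chosen in Steps 1 through~3 depends only on the system
and on~$k$.

\medskip\noindent\textbf{Step 1: The endpoints.}
Call a profile \emph{good} if the chair's goal for $b$ holds in it. By
regularity, and since only finitely many $s$ have $|s|\leq m$, there is a
rational $\rho\in(0,1/2)$ such that
\begin{gather}
\text{every profile $S\geq(1-2\rho)P$ is good, and}\label{e:start}\\
\text{no profile $S\geq(1-2\rho)Q^s$ with $|s|\leq m$ is good.}\label{e:end}
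\end{gather}
This holds in both the constructive and the destructive case, and the rest
of the proof is the same for the two. Note that $P\neq Q$.

\medskip\noindent\textbf{Step 2: The walk.}
Use Lemma~\ref{l:fourier} to write
$(1-2\rho)(P-Q)=\sum_{i=1}^{q}\alpha_i\Lambda_{\xi^{(i)}}$, and let
$\alpha=\max_i|\alpha_i|$. Choose first $\theta=2^{-\gamma}\leq1/2$ and then
an integer $K$ such that
\begin{equation}
\label{e:constants}
\theta\leq\frac{\rho}{8\alpha q(4\|\Gamma\|)^m},\qquad
K\geq\frac{\alpha q\,\|C\|!}{\rho},\qquad
K\geq\frac{2\alpha\|\Gamma\|^m}{\rho\theta^k}.
\end{equation}
Let $L=qK$, and let $U$ be the uniform profile over~$C$. Starting from
$F_0=(1-2\rho)P+\rho U$, subtract the measures
$(\alpha_i/K)\Lambda_{\xi^{(i)}}$ one at a time, going through
$i=1,\ldots,q$ a total of $K$ times. This gives measures $F_0,\ldots,F_L$ of
mass $1-\rho$, with $F_L=(1-2\rho)Q+\rho U$. If $q$ divides $j$, then $F_j$
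is a convex combination of $F_0$ and $F_L$, so $F_j\geq\rho U$. Every other
$F_j$ differs from one of these by at most $\alpha q/K\leq\rho/\|C\|!$ in
each entry. Thus all the $F_j$ are nonnegative.

\medskip\noindent\textbf{Step 3: The critical step.}
Extend the tie-breaking order to $R\cup Y(s)$ by putting
$(x,1),\ldots,(x,s(x))$ in the place of~$x$. For a rational distribution
$\mu$ on $\Gamma^{Y(s)}$, let $H(s,\mu)$ be the distribution of the
following random vote. Draw $g\in\Gamma^C$ uniformly and, independently, a
vector of \emph{offsets} $o$ from~$\mu$. Label each $c\in R$ by $g_c$ and
each clone $y$ of $x$ by $g_x+o_y$, and sort by labels.

Let $\rho_j=\rho(1-j/(2L))$, so that $\rho/2\leq\rho_j\leq\rho$. A
\emph{$j$-state} is a profile $S$ over some $R\cup Y(s)$ with $|s|\leq m$
such that
\[
S\geq F_j^s+\rho_jH(s,\mu)
\]
for some rational positive definite~$\mu$. Take $s\equiv1$ and $\mu$
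concentrated at zero. Then $F_0+\rho H(s,\mu)$ is a $0$-state, and it is good
by~(\ref{e:start}). No $L$-state is good, by~(\ref{e:end}). So there is a
$j<L$ such that some $j$-state is good and no $(j+1)$-state is.

Fix this $j$ and a good $j$-state $S$, together with its $s$ and~$\mu$. Let
$\delta\Lambda_\xi=F_j-F_{j+1}$ be the measure subtracted at this step, so
that $|\delta|\leq\alpha/K$. Choose distinct $x_1,\ldots,x_k\in X$ with
$\xi_{x_i}\neq0$, and choose $\tau_i\in\Gamma$ with
$\xi_{x_i}\cdot\tau_i=1$. Define
\[
G=S-\rho_jH(s,\mu)-\delta\Lambda_\xi^s
\qquad\text{and}\qquad
\lambda=\frac{\delta}{\rho_j\,\mu(0)\,\theta^k}.
\]
Then $G\geq F_{j+1}^s\geq0$, and $G$ has mass $1-\rho_j$. Since $\mu$ is
positive definite, $\mu(0)\geq\|\Gamma\|^{-m}$. So~(\ref{e:constants}) gives
\begin{equation}
\label{e:lambda}
|\lambda|\leq\frac{2\alpha\|\Gamma\|^m}{\rho K\theta^k}\leq1
\qquad\text{and}\qquad
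|\lambda|4^m\theta^{k+1}\leq\frac{1}{4L}.
\end{equation}

\medskip\noindent\textbf{Step 4: The reduction.}
Given an instance of $k$-Vector Sum, compute the list of
Lemma~\ref{l:signs} with $\varepsilon=1/(4L)$. The qualified candidates are
$R$, the distinguished candidate is $b$, and the limit is~$m$. The spoilers
are obtained from $Y(s)$ as follows. For $1\leq i\leq k$, each clone $y$ of
$x_i$ is replaced by \emph{copies} $(y,u)$, one for each $u\in A_i$. The
other members of $Y(s)$ are kept. The copies of $y$ take its place in the
tie-breaking order, in some fixed order among themselves.

The profile of the instance is the sum of two parts.
\begin{enumerate}
\item The first part, of mass $1-\rho_j$, is $G$ with each replaced clone
expanded into the block of its copies, in tie-breaking order.
\item The second part is $\rho_j$ times the distribution of the following
random vote. Draw $z$ from the list and, independently, $o$ from~$\mu$. Then
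draw $g\in\Gamma^C$ with probability
\[
\frac{1+\lambda\,[o=0]\,z_0\,\chi_\xi(g)}{\|\Gamma^C\|}.
\]
Label each $c\in R$ by $g_c$, each kept clone $y$ of $x$ by $g_x+o_y$, and
each copy $(y,u)$ with $u\in A_i$ by
\[
g_{x_i}+o_y+[z_u=-1]\,\tau_i.
\]
Sort by labels.
\end{enumerate}
The probabilities for $g$ are nonnegative by~(\ref{e:lambda}), and they sum
to one since $\xi\neq0$. The entries of the profile have a common denominator
equal to the length of the list times a constant that depends only on~$k$.
Clearing that denominator gives the list of votes. So the reduction runs in
polynomial time with an exponent independent of~$k$.

\begin{claim}
\label{cla:yes}
If the instance has a solution, then the chair can reach the goal.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cla:yes}]
Let $u_1,\ldots,u_k$ be a solution. Add all the kept clones and, for each
clone $y$ of each $x_i$, the copy $(y,u_i)$. These are $|s|\leq m$ spoilers,
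which we identify with $Y(s)$. The first part of the profile restricts
to~$G$.

In the second part, let $g'$ be $g$ with $[z_{u_i}=-1]\,\tau_i$ added to
coordinate $x_i$ for each~$i$. Then $c\in R$ has label $g'_c$, and each clone
$y$ of $x$ has label $g'_x+o_y$. Moreover,
$\chi_\xi(g)=z_{u_1}\cdots z_{u_k}\chi_\xi(g')$. Averaging over $z$ and using
Part~1 of Lemma~\ref{l:signs}, the pair $(o,g')$ has probability
\[
\mu(o)\,\frac{1+\lambda\theta^k\,[o=0]\,\chi_\xi(g')}{\|\Gamma^C\|}.
\]
When $o=0$, the resulting vote is $\ord(g')$ with each $x$ replaced by its
block of clones. So the second part restricts to
\[
\rho_jH(s,\mu)+\rho_j\lambda\theta^k\mu(0)\Lambda_\xi^s
=\rho_jH(s,\mu)+\delta\Lambda_\xi^s.
\]
The two parts sum to exactly $S$, which is good.
\end{proof}

\begin{claim}
\label{cla:no}
If the instance has no solution, then every choice of at most $m$ spoilers
yields a $(j+1)$-state, up to renaming.
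\end{claim}

\begin{proof}[Proof of Claim~\ref{cla:no}]
Let $D'$ be the chosen set. Each spoiler descends from one $x\in X$. Let
$s'(x)$ count the members of $D'$ that descend from $x$, and identify them,
in tie-breaking order, with $(x,1),\ldots,(x,s'(x))$. Then $|s'|\leq m$.
Since $G\geq F_{j+1}^s$, the restriction of the first part is at least
$F_{j+1}^{s'}$.

Let $I$ be the set of indices that occur in the copies in~$D'$. In the second
part, the labels of $R\cup D'$ are determined by $(g,o,z_I)$. Apply Part~2
of Lemma~\ref{l:signs} with $\lambda\,[o=0]\,\chi_\xi(g)$ in the role
of~$\lambda$. By~(\ref{e:lambda}) and the choice of $\varepsilon$, each
triple $(g,o,\zeta)$ has probability at least
\[
\Bigl(1-\frac{1}{2L}\Bigr)\frac{\mu(o)\,\pi_I(\zeta)}{\|\Gamma^C\|}.
\]
Thus the distribution of the triple is at least $1-1/(2L)$ times a product
distribution in which $g$ is uniform. Under that product distribution the
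vote is distributed as $H(s',\mu')$, where $\mu'$ is the joint distribution
of the offsets $o_y$ of the chosen kept clones and
$o_y+[\zeta_u=-1]\,\tau_i$ of the chosen copies. As a linear image of
$\mu\times\pi_I$, the distribution $\mu'$ is rational and positive definite.
Finally, $(1-1/(2L))\rho_j\geq\rho_{j+1}$. So the restricted profile is at
least $F_{j+1}^{s'}+\rho_{j+1}H(s',\mu')$.
\end{proof}

No $(j+1)$-state is good, so the two claims show that the reduction is
correct.
\end{proof}

\subsection{Local Systems and the Main Theorem}
\label{ss:local}

\begin{theorem}
\label{t:local}
Every regular, responsive, constructively local election system is resistant
to constructive control by adding candidates. This control problem is also
$\wone$-hard.
\end{theorem}

We need short lists of votes that look uniform on every small set of
candidates. Such rankwise independent families are due to Itoh, Takei, and
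Tarui~\cite{itt}. Appendix~\ref{a:defer} includes a construction.

\begin{lemma}
\label{l:rankwise}
Fix $r\geq1$. Given a nonempty finite set of items, one can compute in
polynomial time a list of orders of the items whose restriction to any set
of at most $r$ items is uniformly distributed, and in which every item is
first at least once and last at least once.
\end{lemma}

Let $\el$ be regular, responsive, and constructively $k$-local, and let $A$
be a set of at least two candidates. For distinct $x,y\in A$, let $J_{xy}$
be the uniform profile on those orders of $A$ that have $x$ immediately
above~$y$. We also define a short version of this profile. Merge $x$ and $y$
into one item and take the list of Lemma~\ref{l:rankwise} with $r=k+3$.
Expanding the merged item into $x>y$ gives the profile $\widetilde J_{xy}$,
and expanding it into $y>x$ in the same list gives $\widetilde J_{yx}$.

Let $\omega$ assign nonnegative rationals to ordered pairs of candidates,
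with $\omega(x,y)+\omega(y,x)=1$ for all $x,y\in A$. In particular,
$\omega(x,x)=1/2$. In the spirit of McGarvey~\cite{mcgarvey}, define
\[
Q_\omega=\binom{\|A\|}{2}^{-1}\sum_{x\neq y}\omega(x,y)J_{xy}
\quad\text{and}\quad
P_\omega=\binom{\|A\|}{2}^{-1}\sum_{x\neq y}\omega(x,y)\widetilde J_{xy}.
\]
These profiles agree on every set of at most $k+3$ candidates. The axioms
apply directly to $Q_\omega$, and locality carries their consequences over
to $P_\omega$.

\begin{lemma}
\label{l:cover}
Let $a$ and $b$ be distinct members of $C\subseteq A$, and suppose that
$\omega(b,x)\leq\omega(a,x)$ for all $x\in C-\{b\}$. Then $b$ is not the
unique winner of $P_\omega|_C$. If one of the inequalities is strict, then
$b$ is not a winner of $P_\omega|_C$.
\end{lemma}

\begin{proof}
We first prove the following.
\begin{equation}
\label{e:strict}
\text{If some inequality is strict, then $b$ is not the unique winner of
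$P_\omega|_C$.}
\end{equation}
Let the inequality be strict at $h$, where possibly $h=a$, and let
$R=\{a,b,h\}$. Obtain $\omega'$ from $\omega$ by raising $\omega(b,x)$ to
$\omega(a,x)$ for each $x\in C-\{b\}$, and lowering $\omega(x,b)$
accordingly. The profile $J_{xy}|_C$ is the analog of $J_{xy}$ for $C$ if
$x,y\in C$, and is uniform otherwise. So $Q_{\omega'}|_C$ is unchanged when
$a$ and $b$ are exchanged. The same holds for $(Q_{\omega'}|_C)^s$, for every
$s$ defined on $C-R$. By candidate-anonymity, $b$ is not the unique winner of
that profile.

Now $(Q_{\omega'}|_C)^s$ arises from $(Q_\omega|_C)^s$ by moving $b$ up in
some votes. Among these are votes that begin with $h>b$ and votes that end
with $h>b$. By responsiveness, $b$ is not a winner of $(Q_\omega|_C)^s$.
Since $P_\omega|_C$ and $Q_\omega|_C$ are $k$-equivalent over $R$, locality
gives~(\ref{e:strict}).

Suppose next that the inequality is strict at $h$ and that $b$ is a winner of
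$P_\omega|_C$. Raise $\omega(b,h)$ halfway to $\omega(a,h)$. This shifts
weight from $\widetilde J_{hb}$ to $\widetilde J_{bh}$, and so moves $b$ up
in some votes. The merged item is sometimes first and sometimes last, so by
responsiveness $b$ becomes the unique winner. The inequalities still hold
and the one at $h$ is still strict, which contradicts~(\ref{e:strict}).

Finally, suppose that no inequality is strict and that $b$ is the unique
winner. Lower $\omega(b,a)$ from $1/2$ to $(1-\varepsilon)/2$. The new
profile is at least $(1-\varepsilon)P_\omega|_C$. For small rational
$\varepsilon>0$, regularity keeps $b$ the unique winner, again
contradicting~(\ref{e:strict}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:local}]
We reduce from Set Cover: Given subsets $S_1,\ldots,S_n$ of
$\{1,\ldots,q\}$, where $q\geq1$, and a limit $\ell$, do at most $\ell$ of
the subsets cover every element? This problem is $\np$-hard, and there is a
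parameterized reduction from the clique problem to it with parameter~$\ell$
(see~\cite[Chapter~13]{cygan}).

The qualified candidates are $p,c_1,\ldots,c_q$, the distinguished candidate
is $p$, the spoilers are $d_1,\ldots,d_n$, and the limit is~$\ell$. Set
$\omega(p,d_j)=1$ for all $j$, and set $\omega(c_i,d_j)=1$ if $i\notin S_j$.
The reverses of these pairs get weight $0$, and all other pairs get
weight~$1/2$. The votes realize $P_\omega$. Since $k$ is fixed, they can be
listed in polynomial time. Let $C$ consist of the qualified candidates and
some chosen spoilers.

Suppose the chosen sets miss an element~$i$. Then
$\omega(p,x)=\omega(c_i,x)$ for all $x\in C-\{p\}$. By
Lemma~\ref{l:cover}, $p$ is not the unique winner.

Suppose the chosen sets form a cover. Every $b\in C-\{p\}$ has
$\omega(b,x)\leq\omega(p,x)$ for all $x\in C-\{b\}$. For $b=c_i$ the
inequality is strict at a chosen $d_j$ with $i\in S_j$. For $b=d_j$ it is
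strict at~$p$. By Lemma~\ref{l:cover} no such $b$ is a winner, and since the
system is voiced, $p$ is the unique winner.

So the reduction is correct. Applied to any instance that has a cover, it
also shows susceptibility.
\end{proof}

Our main theorem now follows.

\begin{theorem}
\label{t:main}
Every regular, responsive election system is susceptible to constructive
control by adding a limited number of candidates, and this control problem is
$\wone$-hard in the sense of Definition~\ref{d:hard}. In particular, under
ETH no such system is vulnerable to this type of control.
\end{theorem}

\begin{proof}
If the system is constructively local, apply Theorem~\ref{t:local}.
Otherwise, Theorem~\ref{t:nonlocal} gives hardness. For susceptibility in
that case, take any $P$, $Q$, $R$, and $b$ that violate $1$-locality. The
case $s\equiv0$ shows that $b$ is not a winner of $Q|_R=P|_R$, yet $b$ is the
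unique winner of~$P$.
\end{proof}

\subsection{Runoff Systems}

Call a system \emph{first-place-respecting} if a candidate ranked first by
more than half the voters is always the unique winner, and a candidate ranked
first by no voter is never a winner.

Plurality is regular and first-place-respecting. So are plurality with a
runoff and instant-runoff voting, in the versions where a candidate wins if
some way of breaking ties elects it. These versions are continuous because
the profiles in which a candidate wins form a finite union of closed
polyhedra. Under instant runoff, a candidate without first places is
eliminated before any vote is transferred. Under plurality with a runoff,
such a candidate can reach the final only against a unanimous favorite.

\begin{theorem}
\label{t:runoff}
For every regular, first-place-respecting election system, destructive
control by adding a limited number of candidates is $\wone$-hard in the sense
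of Definition~\ref{d:hard}.
\end{theorem}

\begin{proof}
By Theorem~\ref{t:nonlocal}, it suffices to refute destructive $k$-locality
for every $k\geq1$. We use the known fact that the OR function can separate
distributions whose $k$-wise marginals agree (see~\cite{bivw}), and give a
direct construction.

Let $B\geq2$ be an integer, let $R=\{b\}$, and let $X$ consist of $B^k$
further candidates. For $0\leq n\leq B^k$, let $W_n$ be the distribution of
the vote that ranks a uniformly chosen $n$-element subset of $X$ first, then
$b$, and then the rest of $X$, with both subsets listed according to one
fixed order. For $T\subseteq X$ with $\|T\|\leq k$, each entry of
$W_n|_{R\cup T}$ is either identically zero or the probability that the
random subset meets $T$ in a prescribed set. It is thus a polynomial in $n$
of degree at most~$k$. By Lagrange interpolation,
\[
W_0|_{R\cup T}=\sum_{i=0}^{k}a_i\,W_{B^i}|_{R\cup T},
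\qquad\text{where}\qquad
a_i=\prod_{0\leq j\leq k,\ j\neq i}\frac{B^j}{B^j-B^i}.
\]
The $a_i$ sum to one. As $B$ grows, $a_0$ tends to $1$ and the others tend
to~$0$. Choose $B$ so that $\beta=\sum_{a_i<0}|a_i|<1$. The profiles
\[
P=\frac{1}{1+\beta}\sum_{a_i>0}a_iW_{B^i}
\qquad\text{and}\qquad
Q=\frac{1}{1+\beta}\Bigl(W_0+\sum_{a_i<0}|a_i|W_{B^i}\Bigr)
\]
are $k$-equivalent over~$R$. In every $Q^s$, candidate $b$ is first in at
least a fraction $1/(1+\beta)>1/2$ of the votes, and so is the unique winner.
In $P$, candidate $b$ is never first, and so is not a winner.
\end{proof}

\subsection{Limits}

A system is \emph{monotone} if a winner who is moved up in some votes remains
a winner. This weaker condition does not force hardness, even when ties are
rare.

\begin{proposition}
\label{p:easy}
There is a regular, monotone election system for which constructive control
by adding candidates is in~$\p$, and whose tied profiles over each candidate
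set lie on finitely many hyperplanes.
\end{proposition}

\begin{proof}
Give candidate $c$ the score $\max_{x\neq c}n_{cx}$, where $n_{cx}$ is the
fraction of voters preferring $c$ to~$x$, and elect the candidates of highest
score. A lone candidate wins. This system is regular and monotone, and a tie
requires $n_{cx}=n_{c'x'}$ for two different ordered pairs.

Suppose that adding a nonempty set $D'$ makes $p$ the unique winner, and let
$x$ attain $p$'s score. If only $D'\cap\{x\}$ is added, then $p$ has the same
score and no remaining candidate has a higher score than before. So it
suffices to try all sets of at most one spoiler that the limit allows.
\end{proof}

Regularity cannot simply be dropped either. Condorcet elections are
responsive and are immune to constructive control by adding
candidates~\cite{btt}, but they are neither voiced nor continuous.

The choice of control type also matters. Plurality is regular and responsive,
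and it is vulnerable to control by adding or deleting
voters~\cite{btt,anyone}. Borda is regular and responsive, and its
destructive control by adding candidates problem is in~$\p$. Indeed, once a
rival is fixed, each further spoiler changes the score difference by an
amount independent of the other spoilers, so a greedy choice is optimal.

\section{Conclusions}

Hybrid elections show that the standard control problems can all be made
hard. We have shown that, under ETH, they cannot all be made easy in any
regular, responsive system. Behind this lies a necessary condition for
tractability that does not use responsiveness: Under ETH, a regular system
with an easy problem of adding a limited number of candidates must be local
in the corresponding sense.

We do not know whether Theorem~\ref{t:main} can be strengthened to
$\np$-hardness, or whether it holds without continuity. We also leave open
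its analogs for deleting candidates, for adding an unlimited number of
candidates, and for the model in which a tied win suffices. Finally,
Proposition~\ref{p:easy} concerns only one type of control. It would be
interesting to know whether every regular, monotone system with rare ties is
hard to control in at least one standard way.

\appendix
\section{Deferred Proofs from Section~\protect\ref{s:results}}
\label{a:defer}

\begin{proof}[Proof of Lemma~\ref{l:vector}]
Given a simple graph, create an index set for each $i\in\{1,\ldots,\kappa\}$,
with one index per vertex. Also create an index set for each pair $i<j$, with
one index per ordered pair of adjacent vertices. Besides the $k$ coordinates
that mark the index sets, use a coordinate $(i,j,v)$ for all $i\neq j$ and
all vertices~$v$. The target is zero on these additional coordinates.

Among the additional coordinates, the vector of vertex $v$ in set $i$ has
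ones exactly at $(i,j,v)$ for all $j\neq i$. The vector of the pair $(v,v')$
in the set for $i<j$ has ones exactly at $(i,j,v)$ and $(j,i,v')$. A choice
of one index from each set sums to the target if and only if, for all $i<j$,
the pair chosen for $i<j$ consists of the vertices chosen for $i$ and~$j$, in
that order. Such a choice exists exactly when the graph has a clique of
size~$\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:signs}]
A list of vectors in $\ftwo^M$ is \emph{$\eta$-biased} if every nontrivial
character has average of absolute value at most $\eta$ on it. Naor and
Naor~\cite{nn} construct such lists in time polynomial in $M$ and $1/\eta$.

Fix a function $f\colon\ftwo^{\gamma+1}\to\{1,-1\}$ with mean~$\theta$. A
\emph{seed} consists of a vector $a\in\ftwo^n$ and a vector
$r_u\in\ftwo^{\gamma+1}$ for every index~$u$. Given a seed and \emph{masks}
$e_1,\ldots,e_k\in\ftwo^{\gamma+1}$, let
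\[
z_0=(-1)^{a\cdot t}
\qquad\text{and}\qquad
z_u=(-1)^{a\cdot v_u}f(r_u+e_i)\quad\text{for }u\in A_i.
\]
Let $n_0=1+m(\gamma+2)$ and $\eta=\varepsilon2^{-n_0}$. Form the list by
letting the masks range over all values and the seed over an $\eta$-biased
list. This takes the claimed time.

For a solution, $z_0z_{u_1}\cdots z_{u_k}=\prod_if(r_{u_i}+e_i)$. For every
seed, the average of this product over the masks is $\theta^k$. This proves
Part~1.

For Part~2, suppose that there is no solution, and first let the seed be
uniformly random. The signs $f(r_u+e_i)$ are then independent of each other
and of $a$, and each has mean~$\theta$. So for $J\subseteq I$,
\[
\Exp\prod_{u\in J}z_u=\theta^{\|J\|}\Bigl[\sum_{u\in J}v_u=0\Bigr]
\quad\text{and}\quad
\Exp\Bigl(z_0\prod_{u\in J}z_u\Bigr)
=\theta^{\|J\|}\Bigl[\sum_{u\in J}v_u=t\Bigr].
\]
Let $\pi_I$ be the distribution of $z_I$ under the uniform seed. It is
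rational, and the first equation shows that it is positive definite. Also,
$\pi_I(\zeta)\geq((1-\theta)/2)^m\geq4^{-m}$. Since there is no solution,
the second expectation lies between $0$ and $\theta^{k+1}$. Expanding
$[z_I=\zeta]=\prod_{u\in I}(1+\zeta_uz_u)/2$ gives
\[
\bigl|\Exp(z_0\,[z_I=\zeta])\bigr|\leq\theta^{k+1}
\leq4^m\theta^{k+1}\pi_I(\zeta).
\]
So for a uniform seed the required inequality holds even without the
term~$\varepsilon$.

It remains to pass to the $\eta$-biased seed. For fixed masks, $(z_0,z_I)$ is
determined by at most $n_0$ linear functions of the seed. Each attainable
value of these functions defines an affine subspace, whose uniform
probability is at least $2^{-n_0}$. The absolute values of the Fourier
coefficients of an affine subspace's indicator sum to one. So the
subspace's probability under the $\eta$-biased list is within $\eta$ of its
uniform probability, and hence is at least $1-\varepsilon$ times that
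probability. The function $(1+\lambda z_0)[z_I=\zeta]$ is nonnegative, so its
expectation is at least $1-\varepsilon$ times its expectation under a uniform
seed. Part~2 follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:rankwise}]
Let there be $n$ items, and identify them with distinct elements of a prime
field $\mathbb{F}$ with $n\leq\|\mathbb{F}\|\leq2n$. Choose a uniformly
random monic polynomial $h$ of degree $r$ over~$\mathbb{F}$. Its values on
any set of at most $r$ items are independent and uniform, and it takes no
value more than $r$ times.

Independently of $h$, choose uniform, $r$-wise independent orders $\sigma_v$
of $\{1,\ldots,r\}$, one for each $v\in\mathbb{F}$. A sample space of
polynomial size suffices for this. Write $r!$ as a product of primes, with
repetition. For each factor $p$, independently evaluate a random polynomial
of degree less than $r$ at $\|\mathbb{F}\|$ distinct points of the smallest
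sufficiently large field of characteristic $p$, and apply a fixed linear map
onto~$\mathbb{F}_p$. The resulting tuples are uniform and $r$-wise
independent, and they range over a set of size~$r!$.

Sort the items by their values under~$h$. Number the items of value $v$ as
$1,2,\ldots$ according to a fixed order, and break the tie among them
by~$\sigma_v$. On any set of at most $r$ items, this has the same
distribution as sorting independent, identically distributed values and
breaking ties uniformly at random. So the restriction is uniform.

Finally, apply a uniformly random cyclic shift to the names of the items.
This preserves uniformity, and it makes each item first with positive
probability and last with positive probability. Listing the outcomes of all
the random choices proves the lemma.
\end{proof}

\end{document}
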